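# Testing a Cubic Newton Step over a Network: Sublinear Communication and the Denjoy–Carleman Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether agents on a network can learn how much a cubic Newton step would decrease their joint convex objective, using fewer bits than it takes to send one vector. Let $n$ be the dimension, and let $M_k$ bound the Lipschitz constant of the $k$-th derivative of each local function, with $M_k/k!$ log-convex. If $\sum_k M_{k-1}/M_k$ diverges, every fixed accuracy $\delta$ is attainable with $O(n^{1-\gamma})$ bits for some $\gamma>0$. If it converges, the cost is $\Theta(n)$ bits for every small $\delta$. The same threshold governs the estimation of the optimal value. For analytic, strongly convex objectives the best $\gamma$ is of order $1/\log(1/\delta)$, and for every larger class it is of smaller order. The lower bounds hold for arbitrary randomized, interactive protocols.

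## 1 Introduction

Globally convergent Newton methods make their decisions from a few numbers. Cubic regularization [2] and its adaptive versions [3] accept a trial step by comparing the actual decrease of the objective with the predicted one. Monteiro–Svaiter acceleration [4] searches for a parameter that matches the length of the step. On a single machine, these numbers are cheap once the step is known.

Over a network, the step itself is expensive. Uribe and Jadbabaie [1] compute it by a dual method that exchanges vectors, and they single out distributed line search as the obstacle to faster rates. Later decentralized Newton methods [5, 6, 7] also exchange at least one full vector per iteration. Yet when a trial is rejected, a few numbers were all that was needed.

This paper asks whether *a trial step can be tested without being communicated*. We consider the objective of [1],

$$f(x)=\sum_{i=1}^m f^i(x),\qquad x\in\mathbb R^n,$$

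where only agent $i$ knows $f^i$. Under the Lipschitz gradient and Hessian assumptions of [1], the answer is no, and no finite number of further Lipschitz derivatives changes it. The answer becomes yes exactly when the derivative bounds satisfy the Denjoy–Carleman condition for quasianalyticity.

The *main contributions* are as follows:

- We give a protocol with polynomially sublinear communication for the quasianalytic classes. It runs gradient descent with almost all of the signal removed, and then extrapolates in the signal strength.
- We prove that linear communication is necessary for all the other classes. For example, $M_k=k!\log^{ak}(k+e)$ permits a polynomial saving when $0\le a\le1$, and no saving when $a>1$.
- We determine the order of the saved exponent for analytic functions, and show that no larger class attains it.

Section 2 states the problem, the algorithm and the results. Section 3 analyzes the extrapolation. Sections 4 and 5 prove the two theorems. Section 6 discusses related work and open problems, and Section 7 concludes.

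**Notation:** Superscripts index agents, and $\|\cdot\|$ is the Euclidean norm. The norm of a multilinear form is its supremum over unit vectors. For a symmetric form the vectors may be taken equal, by Banach's theorem. Logarithms are natural. Bounds on communication refer to $n\to\infty$ with all other parameters fixed.

## 2 Problem Statement, Algorithm, and Main Result

Fix a connected undirected network of $m\ge2$ agents. Place the current iterate at the origin and normalize $f^i(0)=0$.

**Assumption 2.1 (Smoothness).** Each $f^i$ is convex and infinitely differentiable, with

$$\|\nabla f^i(0)\|\le M_0,\qquad \|\nabla^{k+1}f^i(x)\|\le M_k\quad(k\ge1,\ x\in\mathbb R^n).\tag{1}$$

Moreover, $\nabla^2f\succeq\mu I$ for a given $\mu\in[0,M_1]$.

**Assumption 2.2 (Regularity).** The sequence $a_k=M_k/k!$ is positive and log-convex.

The second assumption is the usual one that makes a smoothness class stable under composition. With $\beta_0=M_1/M_0$, it gives

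$$a_k\ge\beta_0a_{k-1},\qquad M_{k-1}/M_k\le 1/(\beta_0k).\tag{2}$$

Fix $N,R>0$, and put $g=\nabla f(0)$ and $H=\nabla^2f(0)$. The cubic Newton step $h$ minimizes

$$\Phi(x)=\langle g,x\rangle+\tfrac12\langle Hx,x\rangle+\tfrac N6\|x\|^3 .$$

We study the step length, the predicted decrease, the actual decrease and the optimality gap:

$$\mathrm{len}=\|h\|,\qquad \mathrm{pred}=-\Phi(h),\qquad \mathrm{ared}=-f(h),\qquad \mathrm{gap}=-\min_{\|x\|\le R}f(x).$$

**Definition 2.3.** In a *protocol*, agents send bits along edges. Shared randomness and measurable local computations are free, and silence carries no information. The *cost* is the worst-case total number of bits. A protocol *estimates a quantity to accuracy $\delta$* if, on every admissible input, agent 1 outputs it within $\delta$ with probability at least $2/3$.

We write $\mathsf C_n(\delta)$ for the least cost of estimating $\mathrm{ared}$, or of estimating $\mathrm{gap}$. Every statement about $\mathsf C_n$ holds for both choices. For $A\ge1$ and $0<\delta<1$, define

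$$K(\delta,A)=\min\Big\{K:\ \sum_{k=L+1}^{K}\frac{M_{k-1}}{M_k}\ge A\Big\},\qquad L=\lceil\log(A/\delta)\rceil .$$

This is a version of the Bang degree [9, 10]. It is finite whenever the series diverges.

**Theorem 2.4 (Main Result).** *Let Assumptions 2.1 and 2.2 hold.*

*(a) If $\sum_kM_{k-1}/M_k=\infty$, then for every $\delta\in(0,1)$ there is $K<\infty$ such that*
$$\mathsf C_n(\delta)=O\big(n^{1-1/(2K)}\big).$$
*If $\mu>0$, one can take $K=K(\delta,A)$ with $A$ independent of $\delta$.*

*(b) If $\sum_kM_{k-1}/M_k<\infty$, then $\mathsf C_n(\delta)=\Theta(n)$ for every sufficiently small $\delta>0$.*

*(c) In both cases, for every $\delta>0$ there is $\gamma>0$ such that $\mathrm{len}$ and $\mathrm{pred}$ can be estimated to accuracy $\delta$ with $O(n^{1-\gamma})$ bits.*

The second theorem separates the analytic classes from the remaining quasianalytic ones.

**Theorem 2.5.** *Let Assumptions 2.1 and 2.2 hold with $\mu>0$.*

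*(a) If $a_k^{1/k}$ is bounded, there are $c,C>0$ such that, for every sufficiently small $\delta$ and all $n\ge n_0(\delta)$,*
$$n^{1-C/\log(1/\delta)}\le \mathsf C_n(\delta)\le n^{1-c/\log(1/\delta)} .$$

*(b) If $a_k^{1/k}$ is unbounded, the lower bound holds with every $C>0$, for $\delta\le\delta_0(C)$ and all large $n$.*

The protocols are built from one subroutine. Agent $i$ holds a convex function $u^i$ and an observable $P^i$. Put $u=\sum_iu^i$ and $P=\sum_iP^i$. For $\lambda\in[0,\Lambda]$, the goal is to estimate $P(x_\lambda)$, where

$$x_\lambda=\arg\min_x\ u(x)+\tfrac\lambda2\|x\|^2 .$$

Set $\eta=1/(mM_1+\Lambda)$ and $G^i(x)=x-\eta(m\nabla u^i(x)+\lambda x)$. Their average $G$ is the gradient descent map for this problem. Broadcasts are relayed along a spanning tree, which multiplies their cost by $m-1$.

> **Algorithm 1: Dec. Attenuated Gradient Probe**
>
> **Input:** signal strength $\theta\in[0,1)$, number of iterations $T$, and $x_0=0$.
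>
> **For** $t=0,\dots,T-1$:
> 1. Draw shared independent vectors $\xi^1_t,\dots,\xi_t^m$, uniform on $[-n^{-1/2},n^{-1/2}]^n$.
> 2. Agent $i$ broadcasts the integer vector $z^i_t=\mathrm{round}\Big(\frac{\sqrt n}{2}\big(\frac{\theta}{1-\theta}G^i(x_t)-\xi^i_t\big)\Big)$.
> 3. Every agent sets $x_{t+1}=\frac{1-\theta}{m}\sum_i\big(\xi^i_t+\frac{2}{\sqrt n}z^i_t\big)$.
>
> Agent $i$ broadcasts $P^i(x_T)$, rounded to a multiple of $1/n$.
>
> **Output:** the sum $Y(\theta)$ of these numbers.

*Proof Sketch (Theorem 2.4).* For small $\theta$ the messages are sparse and the iterates are almost pure noise. Nevertheless, $Y(\theta)$ is typically within $O(n^{-1/2})$ of a deterministic function $F(\theta)$, and $F(1)$ is the result of exact gradient descent. The function $F$ inherits the bounds $M_k$, uniformly in $n$ and $T$. Cheap runs reveal finitely many of its derivatives at $0$. In a quasianalytic class, these determine $F(1)$ within $\delta$. Any other class contains bump functions, and one agent can hide an exponentially large table in them. ∎

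## 3 Distributed Estimation by Extrapolation

**Proposition 3.1.** *Let Assumption 2.2 hold. Suppose that $u^i$ and $P^i$ satisfy (1), that $P^i(0)=0$, and that $\nabla^2u+\lambda I\succeq\sigma I$ with $\sigma>0$. Let $\varepsilon\in(0,1)$.*

*(i) There is $A=A(m,M_0,M_1,\sigma,\Lambda)$ with the following property. If $K=K(\varepsilon,A)$ is finite, then $P(x_\lambda)$ can be estimated within $\varepsilon$, with probability $1-o(1)$, using $O(n^{1-1/(2K)})$ bits.*

*(ii) For any sequence $(M_k)$ and any fixed positive failure probability, $O(n)$ bits suffice.*

Throughout this section, let

$$\alpha=\eta\sigma\le1,\qquad D=\frac{1+M_0/M_1}{\alpha},\qquad V=m(M_0+M_1D).$$

The assumptions give

$$\|G(0)\|\le M_0/M_1,\qquad \|G'\|\le1-\alpha,\qquad \|G^{(j)}\|\le M_j/M_1\quad(j\ge2).\tag{3}$$

On the ball of radius $D$ we have $\|\nabla P\|\le V$ and $|P|\le VD$.

### 3.1 Cost and Concentration of One Probe

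Step 2 is the subtractively dithered quantizer [11]. Fix $v\in\mathbb R^n$ and let $z=\mathrm{round}(\frac{\sqrt n}2(v-\xi))$. Before rounding, each coordinate is uniform on an interval of length one. Hence the error $\xi+2z/\sqrt n-v$ is uniform on $[-n^{-1/2},n^{-1/2}]^n$, whatever $v$ is.

Each $z_j$ takes at most two values, which are consecutive integers, and it has mean $\sqrt n\,v_j/2$. Therefore

$$\mathbb E\|z\|_1=\tfrac{\sqrt n}2\|v\|_1\le\tfrac n2\|v\|.\tag{4}$$

Conditioning on the past at each step, we find that Algorithm 1 follows the recursion

$$x_{t+1}=\theta G(x_t)+(1-\theta)w_t,\qquad w_t=\frac1m\sum_iw^i_t,\tag{5}$$

where the $w_t^i$ are independent and uniform on the cube. Their law does not depend on $\theta$. We use (5) to define $x_t(\theta,w)$ for all $\theta\in[0,1]$, and put

$$F(\theta)=\mathbb E\,P(x_T(\theta,w)).$$

Since $\|w_t\|\le1$, induction using (3) gives

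$$\|x_t\|\le D,\qquad \|G(x_t)\|+\|w_t\|\le D.\tag{6}$$

At $\theta=1$ the recursion is a contraction with fixed point $x_\lambda$, and $\|x_\lambda\|\le D$. We fix $T$ so that

$$|F(1)-P(x_\lambda)|\le VD(1-\alpha)^T\le\varepsilon/2.\tag{7}$$

The gradient of $P(x_T)$ with respect to each $w_t^i$ has norm at most $V/m$. The uniform measure on the cube has Poincaré constant $4/(\pi^2n)$. Thus

$$\mathrm{Var}\,P(x_T(\theta,w))\le TV^2/n.\tag{8}$$

### 3.2 Smoothness in the Signal Strength

The next proof uses majorants, as is standard for Denjoy–Carleman classes (see [12]). The contraction makes the bound independent of $T$.

**Lemma 3.2.** *Let $c_0=\min\{\alpha\beta_0/3,\ \alpha^2/(12D)\}$. For every $w$, every $\theta\in[0,1]$ and every $k\ge0$,*

$$\big|\partial_\theta^kP(x_T(\theta,w))\big|\le VD\,c_0^{-k}M_k/M_0.\tag{9}$$

*Consequently, $F$ satisfies the same bounds.*

*Proof.* The case $k=0$ follows from (6). Fix $k\ge1$. Let $\beta=(a_k/a_1)^{1/(k-1)}$ if $k\ge2$, and $\beta=\beta_0$ if $k=1$. By log-convexity, $\beta\ge\beta_0$ and $a_j\le a_1\beta^{j-1}$ for $1\le j\le k$, with equality at $j=k$.

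Put $\zeta=c_0/\beta$. For a smooth curve $y$, define at the given $\theta$

$$S(y)=\sum_{j=1}^k\frac{\|y^{(j)}(\theta)\|}{j!}\zeta^j .$$

Composing Taylor polynomials shows that, for any smooth map $J$,

$$S(J\circ y)\le\sum_{j=1}^k\frac{\|J^{(j)}(y(\theta))\|}{j!}S(y)^j.\tag{10}$$

We claim that $S(x_t)\le\alpha/(4\beta)$ for all $t$. This holds at $t=0$. If it holds at $t$, then (3) and (10) give

$$S(G\circ x_t)\le(1-\alpha)S(x_t)+\sum_{j\ge2}\beta^{j-1}S(x_t)^j\le\Big(1-\frac{2\alpha}3\Big)S(x_t).$$

Apply the product rule to (5), and use (6). Since $\zeta\le\alpha/3$ and $\zeta D\le\alpha^2/(12\beta)$,

$$S(x_{t+1})\le(1+\zeta)S(G\circ x_t)+\zeta D\le\Big(1-\frac\alpha3\Big)\frac{\alpha}{4\beta}+\frac{\alpha^2}{12\beta}=\frac\alpha{4\beta}.$$

This proves the claim.

For $2\le j\le k$ we have $\|\nabla^jP\|/j!\le ma_{j-1}\le mM_0\beta^{j-1}\le V\beta^{j-1}$. The last bound also holds at $x_T$ for $j=1$. So (10) gives $S(P\circ x_T)\le V/\beta$. Keeping only the $k$-th term,

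$$|\partial_\theta^kP(x_T)|\le Vc_0^{-k}k!\,\beta^{k-1}=Vc_0^{-k}M_k/M_1.$$

Finally, $1/M_1\le D/M_0$. ∎

### 3.3 From Weak Signal to Full Signal

The following lemma is due to Bang [9]; see also [10]. We include its short proof.

**Lemma 3.3.** *Let $(W_k)$ be positive and log-convex, and let $|E^{(k)}|\le W_k$ on $[0,1]$ for all $k$. Suppose that*

$$|E^{(k)}(0)|\le e^{k-K}W_k\quad(0\le k<K),\qquad \sum_{q=L+1}^K\frac{W_{q-1}}{W_q}\ge e .$$

*Then $|E(1)|\le e^{-L}W_0$.*

*Proof.* Call $\theta$ *$q$-flat* if $|E^{(k)}(\theta)|\le e^{k-q}W_k$ for all $k\le q$. The condition for $k=q$ holds at every point, so $0$ is $K$-flat.

Let $\theta$ be $q$-flat, and let $0\le s\le W_{q-1}/(eW_q)$ with $\theta+s\le1$. For $k<q$, Taylor's formula with remainder and log-convexity give

$$|E^{(k)}(\theta+s)|\le\sum_{j=0}^{q-k}e^{k+j-q}W_{k+j}\frac{s^j}{j!}\le e^{k-q}W_k\exp\Big(\frac{esW_q}{W_{q-1}}\Big)\le e^{k-q+1}W_k.$$

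Thus $\theta+s$ is $(q-1)$-flat. By hypothesis, steps for $q=K,\dots,L+1$ can be chosen with total length one. Hence $1$ is $L$-flat. ∎

*Proof of Proposition 3.1.* (i) Take $A=\max\{4VD,\ e/c_0\}$ and $\rho=n^{-1/(2K-1)}$. Run Algorithm 1 at $\theta_j=j\rho$ for $0\le j<K$.

*Accuracy.* Since $n^{-1/2}=\rho^{K-1/2}$, inequality (8) and Chebyshev's inequality show that, with probability $1-o(1)$,

$$|Y(\theta_j)-F(\theta_j)|\le\rho^{K-3/4}\qquad(0\le j<K).\tag{11}$$

Agent 1 chooses any smooth $\tilde F$ on $[0,1]$ that satisfies the bounds (9) and fits the data as in (11). It outputs $\tilde F(1)$, or $0$ if there is no such function. On the event (11) a choice exists, namely $F$.

On this event, $E=F-\tilde F$ satisfies $|E^{(k)}|\le W_k:=2VDc_0^{-k}M_k/M_0$ and $|E(\theta_j)|\le2\rho^{K-3/4}$. The $k$-th forward difference quotient of $E$ at $0$ equals $E^{(k)}$ at some point of $[0,k\rho]$. Hence, for $k<K$,

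$$|E^{(k)}(0)|\le2^{k+1}\rho^{K-3/4-k}+k\rho W_{k+1}\longrightarrow0,$$

uniformly over the inputs. Also $\sum_{q=L+1}^KW_{q-1}/W_q\ge c_0A\ge e$, where $L=\lceil\log(A/\varepsilon)\rceil$. For large $n$, Lemma 3.3 gives $|E(1)|\le2VDe^{-L}\le\varepsilon/2$. By (7), the total error is at most $\varepsilon$.

*Cost.* Send each $z_t^i$ as a terminated list of $\|z_t^i\|_1$ signed coordinate indices. By (6), $\|G^i(x_t)\|=O(1)$. By (4), the expected total cost is therefore

$$O(\rho n\log n)=o\big(n^{1-1/(2K)}\big).$$

Abort if the cost reaches $n^{1-1/(2K)}$. By Markov's inequality, this adds $o(1)$ to the failure probability.

(ii) Run the algorithm once, at a constant $\theta<1$. If $\theta$ is close enough to $1$, then (9) with $k=1$ gives $|P(x_T)-F(1)|\le\varepsilon/4$ for every $w$. Send the coordinates of $z_t^i$ in signed unary. The expected cost is $O(n)$ by (4), and we truncate at a large multiple of it. ∎

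## 4 Proof of Theorem 2.4: The Quasianalytic Threshold

### 4.1 Upper Bounds

We treat two problems of the form $\min_x\Psi(x)$, where $\Psi(x)=u(x)+\omega(\|x\|)$.

- For the cubic step, $u^i$ is the second-order Taylor polynomial of $f^i$, and $\omega(r)=Nr^3/6$. Put $x^*=h$ and $\lambda^*=N\|h\|/2$.
- For the gap, $u^i=f^i$ and $\omega(r)=mM_0(r-R)_+$. Let $x^*$ minimize $f$ on the ball, with multiplier $\lambda^*\ge0$. Either $\lambda^*=0$ or $\|x^*\|=R$.

In both cases $\nabla u(x^*)=-\lambda^*x^*$. Monotonicity of $\nabla u$ between $0$ and $x^*$ gives $\lambda^*\|x^*\|\le mM_0$. Thus $\|x^*\|$ is bounded by a constant, and $\lambda^*\le\Lambda-1$ for

$$\Lambda=1+\max\big\{\sqrt{NmM_0/2},\ mM_0/R\big\}.$$

In the second case, convexity gives $f(x)\ge f(x^*)-\lambda^*R(\|x\|-R)$. So $x^*$ minimizes $\Psi$ in both cases.

Let $\varepsilon\in(0,1)$ and consider the grid of multiples of $\varepsilon$ in $(0,\Lambda]$. It contains some $\lambda\in(\lambda^*,\lambda^*+\varepsilon]$. For $d=x^*-x_\lambda$, monotonicity gives

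$$\lambda\|d\|^2\le(\lambda-\lambda^*)\langle x^*,d\rangle.$$

It follows that $\lambda\|d\|\le\varepsilon\|x^*\|$ and $\|d\|^2\le\langle x^*,d\rangle$. The second inequality implies $\|x_\lambda\|\le\|x^*\|$. By convexity,

$$\Psi(x_\lambda)-\Psi(x^*)\le u(x_\lambda)-u(x^*)\le\lambda\langle x_\lambda,d\rangle\le\varepsilon\|x^*\|^2.\tag{12}$$

At every grid point, use Proposition 3.1 to estimate

$$u(x_\lambda),\qquad f(x_\lambda),\qquad \tfrac{mM_1}2\|x_\lambda\|^2$$

within $\varepsilon^6$. Take $\sigma=\mu$ if $\mu>0$, and $\sigma=\varepsilon$ otherwise. The number of estimates does not depend on $n$, so we can make all of them correct with probability at least $2/3$.

On the grid, $\|x_\lambda\|\le mM_0/\varepsilon$. The estimates therefore give $\|x_\lambda\|$ within $O(\varepsilon^3)$ and $\Psi(x_\lambda)$ within $O(\varepsilon)$, with constants independent of $\varepsilon$ and $n$. Let $\hat\lambda$ have the smallest estimated value of $\Psi$. By (12), that value and $\Psi(x_{\hat\lambda})$ are both within $O(\varepsilon)$ of $\min\Psi$. This estimates $\mathrm{pred}$ and $\mathrm{gap}$.

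The cubic model is uniformly convex: $\Phi(x)-\Phi(h)\ge\frac N{12}\|x-h\|^3$ [13]. Hence $\|x_{\hat\lambda}-h\|=O(\varepsilon^{1/3})$. Since $\|\nabla f(x)\|\le m(M_0+M_1\|x\|)$, we obtain $\mathrm{len}$ and $\mathrm{ared}$ within $O(\varepsilon^{1/3})$. We take $\varepsilon$ to be a small constant times $\delta^3$.

Proposition 3.1(i) now gives the first claim of (a), and Proposition 3.1(ii) gives the upper bound in (b).

If $\mu>0$, the degree used is $K(c\delta^{18},A)$, with $c$ and $A$ independent of $\delta$. By (2), $\sum_{L<k\le18L}M_{k-1}/M_k\le3/\beta_0$ for every $L\ge1$. So this degree is at most $K(\delta,A')$ for a larger constant $A'$. This completes (a).

For (c), omit the estimates of $f(x_\lambda)$. Only quadratics remain. They satisfy (1) with the sequence $M_0\beta_0^kk!$, whose series diverges.

### 4.2 Reduction from Function Evaluation

Fix $r\in(0,\min\{1,R\}]$ with $\frac32M_1r+\frac N2r^2\le M_0$. Call a smooth function $\psi$ *admissible* if it vanishes at $0$ together with its first two derivatives, and

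$$\|\nabla^{k+1}\psi(y)\|\le M_k\qquad(k\ge0,\ y\in\mathbb R^n).$$

**Lemma 4.1.** *Let $0<\kappa\le M_0r$ and $\delta\le M_1\kappa^2/(4M_0^2)$. Suppose Alice holds an admissible $\psi$ and Bob holds a unit vector $x$, with $|\psi(rx)|\ge\kappa$. Then they can both learn the sign of $\psi(rx)$, with probability at least $2/3$, using $\mathsf C_n(\delta)+1$ bits.*

*Proof.* Put $\tau=\kappa M_1/(2M_0^2)\le1/3$. Alice simulates agent 1, and Bob simulates the other agents, with

$$f^1(y)=\tfrac{M_1}4\|y\|^2+\tau\psi(y),\qquad f^2(y)=\tfrac{M_1}2\|y\|^2-\nu\langle x,y\rangle,\qquad f^i=0\quad(i>2).$$

For $0\le\nu\le M_0$, Assumption 2.1 holds, and $\nabla^2f\succeq M_1I$.

For $\mathrm{ared}$, take $\nu=\frac32M_1r+\frac N2r^2$. Then $h=rx$, and $f(h)$ equals a known constant plus $\tau\psi(rx)$.

For $\mathrm{gap}$, take $\nu=\frac32M_1r$. Up to a known constant,

$$f(y)=\tfrac34M_1\|y-rx\|^2+\tau\psi(y).$$

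Since $\psi$ is $M_0$-Lipschitz and $r\le R$, the minimum of this expression on the ball is within $\tau^2M_0^2/(3M_1)=\tau\kappa/6$ of $\tau\psi(rx)$.

In both cases $\delta\le\tau\kappa/2$, so Alice can read off the sign and announce it. ∎

### 4.3 The Linear Lower Bound

We use the classical construction of bump functions [8, Theorem 1.3.5]. If $d_0\ge d_1\ge\dots>0$ is summable, there is a smooth function with integral one, supported in $[0,\sum_jd_j]$, whose $j$-th derivative is bounded by $2^j/(d_0\cdots d_j)$.

Assume $\sum_kM_{k-1}/M_k<\infty$, and let $b=(1+1/\beta_0)^{-2}$. Take

$$d_0=d_1=s,\qquad d_j=\min\Big\{s,\ \frac{2M_{j-2}}{bM_{j-1}}\Big\}\quad(j\ge2).$$

For small $s$, the sum is less than $r^2/16$. Only finitely many terms equal $s$. After translating and multiplying by a constant, we obtain $\phi$ supported in $[-r^2/16,r^2/16]$, with

$$\phi(0)=\kappa>0,\qquad|\phi^{(j)}|\le\tfrac12b^jM_{j-1}\quad(j\ge1).$$

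The number $\kappa$ does not depend on $n$, and we may assume $\kappa\le M_0r$.

Let $\chi(y)=\phi(\|y\|^2)$, which is supported in $\|y\|\le r/4$. For a unit vector $v$ and $k\ge1$,

$$\nabla^k\chi(y)[v]^k=\sum_{0\le j\le k/2}\frac{k!}{j!(k-2j)!}\,(2\langle y,v\rangle)^{k-2j}\,\phi^{(k-j)}(\|y\|^2).$$

On the support, $|2\langle y,v\rangle|\le1$. By (2),

$$\frac{k!\,M_{k-j-1}}{j!(k-2j)!}=\frac{k!}{k-j}\binom{k-j}{j}a_{k-j-1}\le2\binom kj\beta_0^{-j}M_{k-1}.$$

Therefore $\|\nabla^k\chi\|\le b^{k/2}(1+1/\beta_0)^kM_{k-1}=M_{k-1}$.

By the Gilbert–Varshamov bound, there are unit vectors $x_e$, indexed by $e\in\{0,1\}^\ell$ with $\ell=\Omega(n)$, at mutual distance at least one. Given $e'\in\{0,1\}^\ell$, Alice forms

$$\psi(y)=\sum_e(-1)^{\langle e,e'\rangle}\chi(y-rx_e).$$

The supports are disjoint and avoid the origin, so $\psi$ is admissible. Given $e$, Bob takes $x=x_e$. Then $\psi(rx)=(-1)^{\langle e,e'\rangle}\kappa$.

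The inner product modulo two of $\ell$-bit strings has randomized communication complexity $\Omega(\ell)$, even with shared randomness [14]. Lemma 4.1 gives $\mathsf C_n(\delta)=\Omega(n)$ for $\delta\le M_1\kappa^2/(4M_0^2)$. This completes the proof of Theorem 2.4. ∎

**Remark 4.2.** A class defined by finitely many derivative bounds contains the class with $M_k=c\,(k!)^2$ for small $c$. The linear lower bound therefore applies to it. Learning the step itself costs $\Omega(n)$ bits in every class: with $\psi=0$, knowing $h=rx_e$ within $r/4$ reveals $e$.

## 5 Proof of Theorem 2.5: The Size of the Saving

Quasianalytic classes contain no bump functions, so we hide the sign in a random polynomial instead.

Fix an integer $p\ge5$. Let $x$ be uniform on $\{\pm n^{-1/2}\}^n$, and put $v_x=\frac{\sqrt n}2x^{\otimes p}$. Let $Z_0\in(\mathbb R^n)^{\otimes p}$ be an independent standard Gaussian tensor. Write $\mathbb P_\pm$ for the law of $(Z,x)$ when $Z=Z_0\pm v_x$, and $\mathbb P_0$ for its law when $Z=Z_0$. Alice holds $Z$ and Bob holds $x$.

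**Lemma 5.1.** *For large $n$, a protocol that announces the sign with error at most $1/3+o(1)$ under each of $\mathbb P_+$ and $\mathbb P_-$ uses at least $n^{1-4/p}+1$ bits.*

*Proof.* Put $b=n^{1-4/p}$. We claim that, for large $n$, every rectangle satisfies

$$\mathbb P_\pm(\mathcal A\times\mathcal B)\ge0.9\,\mathbb P_0(\mathcal A\times\mathcal B)-e^{-b}.\tag{13}$$

We may assume $\mathbb P(x\in\mathcal B)\ge e^{-b}$, since otherwise the right side is negative. By symmetry it suffices to treat $\mathbb P_+$. Given $x\in\mathcal B$, the density of $Z$ with respect to the standard Gaussian measure is

$$\mathcal L(Z)=\mathbb E_{x\in\mathcal B}\exp\big(\langle Z,v_x\rangle-\|v_x\|^2/2\big).$$

This function is convex and has mean one. For independent $x,x'\in\mathcal B$ and $q=\langle x,x'\rangle$, a Gaussian integral gives

$$\varsigma^2:=\mathbb E_0\|\nabla\mathcal L\|^2=\mathbb E_{x,x'\in\mathcal B}\Big[\frac{nq^p}4e^{nq^p/4}\Big].$$

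Let $q_0=5\sqrt{b/n}$. Since $nq_0^p=5^p/n$, the region $|q|\le q_0$ contributes $O(1/n)$.

For the region $|q|>q_0$, remove the conditioning at the price of a factor $e^{2b}$. Without conditioning, $\sqrt n\,q$ is a normalized sum of independent signs, so $\mathbb Ee^{3nq^2/8}\le2$. Since $|q|^p\le q^2$, this region contributes at most

$$ne^{2b}\,e^{-nq_0^2/8}\,\mathbb Ee^{3nq^2/8}\le2ne^{-9b/8}.$$

Thus $\varsigma^2=O(1/n)$, uniformly in $\mathcal B$.

The Gaussian Poincaré inequality gives $\mathrm{Var}_0\,\mathcal L\le\varsigma^2$. By Chebyshev's and Markov's inequalities, the set

$$\mathcal S=\{Z:\ \mathcal L(Z)\ge1-2\varsigma,\ \|\nabla\mathcal L(Z)\|\le2\varsigma\}$$

has Gaussian measure at least $1/2$. Convexity gives

$$\mathcal L(Z)\ge1-2\varsigma-2\varsigma\,\mathrm{dist}(Z,\mathcal S).$$

By Gaussian concentration, the distance exceeds $\sqrt{2b}$ with probability at most $e^{-b}$. Since $\varsigma\sqrt b\to0$, we get $\mathbb P_0(\mathcal L<0.9)\le e^{-b}$. Integrating $\mathcal L$ over $\mathcal A$ proves (13).

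For fixed coins, an $\ell$-bit protocol partitions the inputs into at most $2^\ell$ rectangles, each with one answer. Apply (13) to each rectangle, with the sign opposite to its answer. Summing, and averaging over the coins, gives

$$2/3+o(1)\ge0.9-2^\ell e^{-b}.$$

Hence $\ell\ge b/\log2-O(1)\ge b+1$ for large $n$. ∎

*Proof of Theorem 2.5.* Under $\mathbb P_\pm$, with probability $1-o(1)$,

$$\|Z\|\le3p\sqrt n,\qquad\pm\langle Z,x^{\otimes p}\rangle\ge\sqrt n/4,\tag{14}$$

where $\|Z\|$ is the multilinear norm. The second bound holds because $\langle Z_0,x^{\otimes p}\rangle$ is standard normal.

For the first bound, take a $1/(2p)$-net of the sphere with at most $(1+4p)^n$ points. The norm of $Z_0$ is at most twice its largest absolute value on $p$-tuples of net points. That value exceeds $1.4p\sqrt n$ with probability at most $2(1+4p)^{np}e^{-0.98p^2n}=o(1)$. The spike adds at most $\sqrt n/2$ to the norm.

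If $\|Z\|>3p\sqrt n$, Alice uses the zero function. Otherwise she defines an entire function $\psi_0$ by

$$\psi_0(ry)=\frac{\langle Z,y^{\otimes p}\rangle}{3p\sqrt n}\exp\Big(\frac p2\Big(1-\sum_jy_j^2\Big)\Big).$$

For complex $y$ with $\|\mathrm{Re}\,y\|=t$ and $\|\mathrm{Im}\,y\|\le s$, the inequality $t+s\le e^{t+s-1}$ gives

$$|\psi_0(ry)|\le(t+s)^pe^{p(1-t^2+s^2)/2}\le e^{p(s+s^2)}.$$

Cauchy's estimate on complex lines yields, at every real point,

$$\|\nabla^{k+1}\psi_0\|\le(k+1)!\,(rs)^{-k-1}e^{p(s+s^2)}.$$

Choose $s>0$ such that

$$C_s=\sup_{k\ge0}\frac{(k+1)!\,(rs)^{-k-1}}{M_k}<\infty.$$

By (2), $s=2/(r\beta_0)$ always works. If $a_k^{1/k}$ is unbounded, then it tends to infinity by log-convexity, and every $s>0$ works.

The function $\psi=C_s^{-1}e^{-p(s+s^2)}\psi_0$ is admissible. On the event (14),

$$\pm\psi(rx)\ge\kappa:=\frac{e^{-p(s+s^2)}}{12pC_s}.$$

Take $p=\lceil\log(1/\delta)/(3(s+s^2))\rceil$. Then $\kappa^2$ is of order $\delta^{2/3}/\log^2(1/\delta)$. For small $\delta$ we have $p\ge5$, and the conditions of Lemma 4.1 hold. Lemmas 4.1 and 5.1 give, for large $n$,

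$$\mathsf C_n(\delta)\ge n^{1-4/p}\ge n^{1-12(s+s^2)/\log(1/\delta)}.$$

This proves the lower bound in (a). Taking $s$ small proves (b).

If $a_k^{1/k}$ is bounded, then the nondecreasing ratios $a_k/a_{k-1}$ are bounded. So $M_{k-1}/M_k\ge c'/k$ for some $c'>0$, and $K(\delta,A)=O(\log(1/\delta))$. Theorem 2.4(a) gives the upper bound. ∎

## 6 Discussion and Open Problems

**Related Work:** The bit complexity of convex optimization goes back to Tsitsiklis and Luo [15]; see [16, 17] for later bounds. The bounds there for finding a solution grow at least linearly with the dimension. Acharya et al. [18] obtain sublinear communication for norm-bounded linear models by using their special structure. We know of no earlier characterization of the smoothness classes in which optimal values can be estimated at sublinear cost.

The closest protocol is Raz's $O(\sqrt n)$ protocol for Vector-in-Subspace [19]. It evaluates a quadratic form at a random point that is weakly correlated with the true one. Klartag and Regev [20] proved an $\Omega(n^{1/3})$ lower bound, and Wang [21] recently proved that $\sqrt n$ is optimal. Sublinear estimation of bounded low-degree polynomials also appears in the query model [22]. Our protocol takes the weak-correlation idea from Raz. It extends the idea from a quadratic form at a point known to one party, to nonpolynomial functions at a minimizer known to no party.

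Extrapolation in a noise parameter is familiar from statistics [23] and quantum error mitigation [24]. Continuation from an easy instance underlies Barvinok's interpolation method [25]. Lemma 5.1 combines the rectangle argument used in [20], a second-moment calculation for spiked tensors as in [26], and the small lower tails of convex functions of Gaussians [27].

**The exponent near the threshold:** For $M_k=k!\log^k(k+e)$ and $\mu>0$, our bounds place the saved exponent between $(\log(1/\delta))^{-O(1)}$ and $o(1/\log(1/\delta))$. We do not know whether the Bang degree gives the right order in every quasianalytic class.

**Practical line search:** Our results are asymptotic, with fixed accuracy and growing dimension. Even for analytic functions, the degree $K$ is exponential in the constant $A$, which grows with the condition number. We do not claim a gain at practical dimensions. Any accepted step must also still be communicated.

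## 7 Conclusions

The length and the predicted decrease of a convex cubic Newton step can always be estimated with polynomially fewer bits than the step requires. For the actual decrease and the optimal value, such a saving exists at every fixed accuracy if and only if the smoothness class is quasianalytic. For strongly convex objectives, the analytic classes are exactly those in which the saved exponent has order $1/\log(1/\delta)$.

## References

[1] C. A. Uribe and A. Jadbabaie. A distributed cubic-regularized Newton method for smooth convex optimization over networks. arXiv:2007.03562, 2020.

[2] Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.

[3] C. Cartis, N. Gould, and P. Toint. Adaptive cubic regularisation methods for unconstrained optimization, Part I. *Math. Program.*, 2011.

[4] R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

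[5] A. Daneshmand, G. Scutari, P. Dvurechensky, and A. Gasnikov. Newton method over networks is fast up to the statistical precision. arXiv:2102.06780, 2021.

[6] A. Agafonov et al. Decentralized inexact cubic Newton method with consensus procedure. arXiv:2605.21169, 2026.

[7] W. Hu, P. Xie, Y.-X. Yuan, and L. Zhang. Distributed gradient-regularized Newton method: scheduled consensus and $O(\epsilon^{-1})$ global iteration complexity. arXiv:2605.19396, 2026.

[8] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[9] T. Bang. The theory of metric spaces applied to infinitely differentiable functions. *Math. Scand.*, 1953.

[10] F. Nazarov, M. Sodin, and A. Volberg. Lower bounds for quasianalytic functions, I. *Math. Scand.*, 2004.

[11] L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.*, 1964.

[12] H. Komatsu. The implicit function theorem for ultradifferentiable mappings. *Proc. Japan Acad.*, 1979.

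[13] Y. Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. *Math. Program.*, 2008.

[14] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 1988.

[15] J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.

[16] D. Alistarh and J. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.

[17] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.

[18] J. Acharya, C. De Sa, D. Foster, and K. Sridharan. Distributed learning with sublinear communication. arXiv:1902.11259, 2019.

[19] R. Raz. Exponential separation of quantum and classical communication complexity. *STOC*, 1999.

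[20] B. Klartag and O. Regev. Quantum one-way communication is exponentially stronger than classical communication. arXiv:1009.3640, 2010.

[21] C. Wang. Tight bounds on the randomized communication complexity of Vector-in-Subspace. arXiv:2610.30052, 2026.

[22] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *STOC*, 2015.

[23] J. Cook and L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.*, 1994.

[24] K. Temme, S. Bravyi, and J. Gambetta. Error mitigation for short-depth quantum circuits. *Phys. Rev. Lett.*, 2017.

[25] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[26] A. Montanari, D. Reichman, and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. *NeurIPS*, 2015.

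[27] G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Ann. Probab.*, 2018.
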